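# Memory and the convergence of the Iterated Prisoner's Dilemma game

Claude

*Autonomous unpublished manuscript*

**Abstract**

Agents on the vertices of a graph meet in random pairs, play the Prisoner's Dilemma, and learn only whether they have won or lost. Under the Pavlov rule they reach cooperation quickly on a cycle, but need exponential time on the complete graph and on some bounded-degree trees. We ask what the best possible rule can achieve. We construct a rule with $O(\log\Delta)$ bits of memory which reaches cooperation in $\Delta^{O(1)}n\log n$ steps on every connected $n$-vertex graph of maximum degree $\Delta$. Conversely, every rule with $s$ memory states needs $\exp(n/(2s)^{O(1)})$ steps on the complete graph, whatever its transition probabilities. Thus $\Theta(\log n)$ bits per agent are necessary and sufficient for cooperation to emerge in polynomial time.

**Keywords:** Prisoner's dilemma, co-learning, absorption time, time–memory trade-off, cluster expansion

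## 1 Introduction

In the *co-learning* model of Shoham and Tennenholtz [18], agents meet in pairs, play a game, and revise their actions in the light of what happened. The revision rule must be *local*, using only the agent's own history, and *oblivious*, making no use of the names of agents or actions. The central question is how quickly such a rule can lead a population to a socially desirable convention. Shoham and Tennenholtz gave a general lower bound of order $n\log n$ for $n$ agents, and reported that finer bounds seemed very hard to obtain.

For the Prisoner's Dilemma, rigorous work has concentrated on the Highest Cumulative Reward (HCR) rule with 1-step memory, also called the *Pavlov* rule [16]. An agent *wins* if its opponent cooperates and *loses* otherwise, and it changes its action exactly when it loses. Confirming experiments of Kittock [11], Dyer, Goldberg, Greenhill, Istrate and Jerrum [6] proved that cooperation emerges in $O(n\log n)$ steps on the cycle and takes exponential time on the complete graph. Mossel and Roch [15] showed that the time is also exponential on good expanders and on certain trees of bounded degree. Randomized variants on the cycle [7] and adversarial schedules [10] have been studied as well.

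These results do not say whether slow convergence is a defect of one rule or a difficulty of the task. We answer this by considering all local, oblivious rules which use the same win–lose feedback. On graphs of bounded degree it is a defect of the rule: a constant amount of memory gives the optimal time $O(n\log n)$ on all of them. On the complete graph it is a difficulty of the task: every rule with constant memory takes exponential time, and polynomial time becomes possible only at $\Theta(\log n)$ bits.

The lower bound is the main result. Exit times and uniform-in-time estimates for a fixed mean-field system are well studied [3, 4, 19], but their constants depend on the transition rates. Here the designer of the rule may choose the rates as functions of $n$, creating arbitrarily slow time scales and arbitrarily rare states. Our bound depends on the number of states alone, and only polynomially. Lower bounds for whole classes of protocols are known for other tasks, such as leader election and majority [1] or the spreading of a bit by memoryless agents [5]. Those bounds are polynomial in $n$ and use different methods.

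## 2 Preliminaries

We encode *cooperate* as $1$ and *defect* as $-1$. The *state* of an agent is a pair $x=(a,w)\in\Omega=\{-1,1\}\times W$, where $a=a(x)$ is its current action and $W$ is a set of $s$ *memory states*. The *mirror* of $x$ is $\bar x=(-a,w)$. A *win–lose rule* is a pair of stochastic matrices $P_1,P_{-1}$ on $\Omega$ such that

$$P_b(\bar x,\bar y)=P_b(x,y)\qquad\text{for all }b,x,y.$$

This symmetry is obliviousness. The agent can decide whether to keep or change its action, but is not told which action is cooperation. Some such condition is needed to exclude the rule "always cooperate". The Pavlov rule has $s=1$ and replaces $a$ by $ab$.

The agents are the $n$ vertices of a graph $G=(V,E)$, and a *configuration* is an element $X\in\Omega^V$. In one *step*, the endpoints of a uniformly random edge *meet*. Each of them independently moves according to $P_b$, where $b$ is the action that the other has just played.

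**Theorem 1** *For every $\Delta\ge1$ there is a win–lose rule with $O(\Delta^2\log 2\Delta)$ memory states and the following property. Let $G$ have all degrees between $1$ and $\Delta$, and let $0<\delta<1$. From any initial configuration, with probability at least $1-\delta$, the process reaches an absorbing configuration in which everyone cooperates within*

$$O\!\left(\Delta^{13}\,n\log(n/\delta)\right)$$

*steps. The implied constants are absolute.*

For fixed $\Delta$ the order $n\log n$ is optimal, since every defector must take part in a meeting.

**Theorem 2** *There is an absolute constant $C$ with the following property. Let any win–lose rule with $s$ memory states be run on the complete graph with $n\ge(2s)^C$ vertices, from arbitrary fixed memories and independent uniformly random actions. With probability at least $1-\exp(-n/(2s)^C)$, the proportion of cooperators remains in $[0.49,0.51]$ throughout the first*

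$$\exp\!\left(n/(2s)^C\right)$$

*steps.*

The rule in Theorem 2 may depend on $n$ in any way. If $2s\le n^{1/(2C)}$ then it needs $e^{\sqrt n}$ steps. Taking $\Delta=n-1$ in Theorem 1 gives the matching upper bound on memory.

**Corollary 1** *The number of bits of memory which a win–lose rule needs in order to reach cooperation in polynomial time, with high probability and from all initial actions, on all connected $n$-vertex graphs is $\Theta(\log n)$. The same is true for the complete graph alone.*

Theorem 2 also applies to agents who see exact payoffs but do not know their effect on others. Suppose that each agent has two labelled actions, and that a hidden fair coin, independent for each agent, decides which of them helps the opponent. Let the payoff be any function of the agent's own label and of whether it was helped. Any common $s$-state rule which reads labels and payoffs is then a win–lose rule, with the current label kept in $W$.

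## 3 Optimal absorption on graphs of bounded degree

Suppose that $i$ plays $\xi$ against $j$ and sees $b_1$, that $j$ makes a Pavlov move, and that they meet again at once. Then $i$ sees $b_2=b_1\xi$, so $b_1b_2$ tells it whether it had cooperated. Agents cannot recognize each other, so this is only a weak statistical signal. We accumulate it in a counter, as in finite-memory hypothesis testing [9]. The alternation between contentment and search is borrowed from trial-and-error learning [12, 20].

Set

$$\varepsilon=\frac1{48\Delta},\qquad \beta=\frac{\varepsilon}{4\Delta},\qquad L=\left\lceil\frac{\log(8\cdot48^2\Delta^5)}{\beta}\right\rceil,$$

$$T_1=\frac{10L}{\beta\varepsilon^2},\qquad p=\frac1{8\Delta T_1},\qquad T_2=\frac{48^2\Delta^4}{p}.$$

These choices give $p\le\varepsilon^2$ and

$$p\Delta\,(T_1+e^{-\beta L}T_2)\le\tfrac14. \tag{1}$$

Each agent has a *score* $h\in\{-L,\dots,L\}$. It is *content* if $|h|=L$ and *searching* otherwise. A searching agent may have a *test* open, either at stage 1, or at stage 2 with a stored sign $z$. After playing $a$ and seeing $b$, the agent does the following.

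1. *Memory.* At most one of these cases applies, according to the state before the meeting.
   - If it is content and $b=-1$, then with probability $p$ it *begins a search* by setting $h=0$.
   - If it has a test at stage 1, it stores $z=ab$ and passes to stage 2.
   - If it has a test at stage 2, it closes the test and discards $z$. With probability $\varepsilon^2$ it first adds the *vote* $zb$ to $h$.
2. *Action.* With probability $\varepsilon$ it *echoes*, taking $ab$ as its next action. Otherwise, if it is now content, it takes $\operatorname{sign}h$. If it is searching, it takes a uniformly random action, and opens a test at stage 1 if none is open.

This description is invariant under $(a,h,z)\mapsto(-a,-h,-z)$. It is therefore a win–lose rule whose memory consists of $ah$, $az$ and the stage, and $s\le4(2L+1)$. The configuration in which all agents have $h=L$ and $a=1$ is absorbing.

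### 3.1 The analysis

We work in continuous time, with each edge ringing at rate 1. At every meeting each participant tosses all of its coins, whether or not it needs them. We call the coins with probabilities $p$ and $\varepsilon^2$ the *rare* coins. The first lemma says that a test is informative whatever the other agents are doing.

**Lemma 1** *Suppose that agent $i$ opens a test. Conditional on the history so far, apart from the random action $\xi$ that it has just drawn, the vote has expectation at least $\beta$.*

**Proof.** The vote is $\xi b_1b_2$, where $b_1,b_2$ are the next two observations of $i$. Compare the two runs with $\xi=1$ and $\xi=-1$, using the same meetings and the same coins otherwise. They have the same $b_1$. Let $M_1$ be the next meeting of $i$, with partner $j$. Let $M_2$ be the following meeting of $j$, with partner $k$.

Let $\mathcal G$ be the event that $j$ echoes at $M_1$ and that the next meeting involving $i$ or $j$ is again on $\{i,j\}$. It has probability at least $\varepsilon/(2\Delta)$, and on $\mathcal G$ the vote is $1$ in both runs.

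Let $\mathcal B$ be the event that one of the following happens:

- $j$ echoes at $M_1$, and $j$ or $k$ echoes at $M_2$;
- a rare coin succeeds for $j$ at $M_1$, for $j$ or $k$ at $M_2$, or for $j$ or $k$ at its first meeting after $M_2$.

Then $\operatorname{Prob}[\mathcal B]\le2\varepsilon^2+5(p+\varepsilon^2)\le12\varepsilon^2$.

Suppose that $\mathcal B$ fails, and consider the agents other than $i$ until $b_2$ is observed. The runs can differ only in the action of $j$ between $M_1$ and $M_2$, if $j$ echoed, and in signs stored by $j$ and $k$, which are discarded unused. So if $\mathcal G$ also fails, $b_2$ is the same in both runs and the votes are opposite. The expected vote is therefore at least $\varepsilon/(2\Delta)-12\varepsilon^2=\beta$. □

**Lemma 2** *The following hold whatever the states of the other agents.*

*(a) The expected remaining duration of a search is at most $T_1$.*

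*(b) A search which is just beginning ends at $h=-L$ with probability at most $e^{-\beta L}$.*

*(c) An agent with $h=-L$ begins a search within expected time $T_2$.*

**Proof.** By Lemma 1, each newly opened test increases $h$ by at least $\beta\varepsilon^2$ in conditional expectation. So the expected number of new tests in a search is at most $2L/(\beta\varepsilon^2)$. Each takes conditional expected time at most 4, including the wait for it to open, and a test already open takes expected time at most 2. This proves (a).

A vote $v$ satisfies $\mathbf E[e^{-\beta v}]\le\cosh\beta-\beta\sinh\beta\le1$. Hence $e^{-\beta h}$ is a supermartingale along the tests of a search. It starts at 1, which proves (b).

For (c), let $i$ be the agent and fix a neighbour $j$. Consider the next three meetings involving $i$ or $j$, which take expected time at most 3. With probability at least $(2\Delta)^{-3}(1-\varepsilon)\varepsilon$, all three are on $\{i,j\}$, agent $i$ does not echo at the first, and $j$ echoes at the second. Unless it has already begun a search, $i$ then defects at the second meeting, so it sees opposite actions at the second and third. One of these is a loss, at which it begins a search with probability $p$. Each such trial succeeds with probability at least $\varepsilon p/(16\Delta^3)$, and $48\Delta^3/(\varepsilon p)=T_2$. □

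### 3.2 Bounding the absorption time

As in [6], we find a potential function which contracts in expectation. Call an agent *settled* if $h=L$. Let $U(X)$ be the number of unsettled agents and $D(X)$ the number of settled agents whose action is $-1$. There are at most $U+D$ defectors.

For settled $i$ put $V_i(X)=0$. For unsettled $i$, let $V_i(X)$ be the expected time until $i$ either becomes settled or begins a new search. In this case $1/\Delta\le V_i\le T$, where $T=T_1+T_2$. Define

$$\psi(X)=D(X)+\sum_iV_i(X).$$

**Lemma 3** *The generator $\mathcal L$ of the process satisfies $\mathcal L\psi\le-\psi/(2T)$.*

**Proof.** By the first-step equation for expected hitting times, $\mathcal LV_i$ is the sum of two terms. The first is $-1$ if $i$ is unsettled and $0$ otherwise. The second is the rate at which $i$ begins a search, multiplied by the mean value of $V_i$ just afterwards. By Lemma 2 this mean is at most $T_1+e^{-\beta L}T_2$. A search can begin only after a meeting with a defector, so searches begin at total rate at most $p\Delta(U+D)$. By (1),

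$$\sum_i\mathcal LV_i\le-U+\tfrac14(U+D).$$

Each agent counted by $D$ has meetings at rate at least 1. A participant is counted by $D$ after a meeting only if it echoed and one of the two participants defected. Hence

$$\mathcal LD\le-D+2\varepsilon\Delta(U+D).$$

Adding gives $\mathcal L\psi\le-(U+D)/2$, and $\psi\le T(U+D)$. □

**Proof of Theorem 1.** One discrete step changes $\psi$ by $\mathcal L\psi/|E|$ in expectation, and $2|E|\le\Delta n$. Also $\psi\le nT$ always, and $\psi\ge1/\Delta$ outside the absorbing configuration. By Lemma 3 and Markov's inequality, the process is unabsorbed after $t$ steps with probability at most

$$\Delta nT\exp\left(-\frac{t}{\Delta nT}\right).$$

Since $T=O(\Delta^{11}\log2\Delta)$, the theorem follows. □

## 4 Exponential absorption on the complete graph

Fix an arbitrary rule and put $N=|\Omega|=2s$. The notation of Section 3 is no longer in force. We use continuous time, with each pair meeting at rate $1/(n-1)$.

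A function $f$ on $\Omega$ is *odd* if $f(\bar x)=-f(x)$. The *imbalance* of a configuration is

$$\operatorname{imb}(X)=\frac1n\sum_{w\in W}\Big|\,\#\{i:X(i)=(1,w)\}-\#\{i:X(i)=(-1,w)\}\Big|.$$

Equivalently, it is the maximum of $\frac1n\sum_if(X(i))$ over the $2^s$ odd functions $f:\Omega\to\{-1,1\}$. We shall show that it stays small.

To do so, we expand the logarithm of the moment generating function of $\sum_if(X_u(i))$ around a system of independent agents. At a configuration of small imbalance, the first $n/N^{O(1)}$ terms of the expansion decay geometrically, uniformly in the time $u$. Truncating there and exponentiating gives a martingale up to an exponentially small error.

Put

$$P=\tfrac12(P_1+P_{-1}),\qquad D=\tfrac12(P_1-P_{-1}),\qquad Q=P-I,\qquad S_u=e^{uQ},$$

and let $A$ be multiplication by $a(x)$. A meeting has transition matrix

$$P\otimes P+D\otimes AP+AP\otimes D+AD\otimes AD.$$

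With subscripts showing the agent on which an operator acts, the generator is therefore

$$\mathcal L=\sum_iQ_i+\frac1{n-1}\sum_{i\ne j}\sum_{c=1}^4B^c_iC^c_j, \tag{2}$$

where the pairs $(B^c,C^c)$ for $c=1,2,3,4$ are

$$(D,A),\qquad(D,AQ),\qquad(\tfrac12Q,Q),\qquad(\tfrac12AD,AD).$$

For a function $h$ on $\Omega$ write

$$\nabla h(x)=\sum_yP(x,y)\,|h(y)-h(x)|.$$

The rows of $D$ sum to zero and $|D(x,y)|\le P(x,y)$. So, pointwise,

$$|B^ch|\le\nabla h,\qquad |C^ch|\le(I+P)|h|. \tag{3}$$

### 4.1 A single agent

The next two lemmas take the place of a spectral gap. For a row vector $g$ we write $g(h)=\sum_xg(x)h(x)$.

**Lemma 4** *Let $\lambda>0$, and let $g$ be a positive row vector with $g(Q-\lambda I)\le0$. For every $y\in\Omega$,*

$$\int_0^\infty e^{-\lambda u}\,g(\nabla S_u\mathbf 1_y)\,du\le4N^3g(y).$$

**Proof.** Put $M=Q-\lambda I$ and $\langle\phi,h\rangle=g(\phi h)$. Add a state $\partial$, and extend functions by zero there. For distinct $x,x'\in\Omega$ define

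$$F(x,x')=g(x)P(x,x'),\qquad F(x,\partial)=\lambda g(x),\qquad F(\partial,x)=-(gM)(x).$$

Then $F$ is a nonnegative flow with equal inflow and outflow at every state, and

$$-\langle\phi,Mh\rangle=\sum_{x,x'\in\Omega\cup\{\partial\}}F(x,x')\,\phi(x)\,(h(x)-h(x')). \tag{4}$$

The right side is unchanged if a constant is added to $\phi$.

Let $b<b'$ be consecutive values of $h$ on $\Omega\cup\{\partial\}$. Put $U=\{h\ge b'\}$ and $\phi=\mathbf 1_U-\mathbf 1_U(\partial)$, and write $h=\min(h,b')+(h-b')_+$. The first part contributes at least $(b'-b)F(U,U^c)$ to the right side of (4), as we see by replacing $\phi$ with $\mathbf 1_U$. The second contributes a nonnegative amount, as we see by replacing $\phi$ with $-\mathbf 1_{U^c}$. Thus $(b'-b)F(U,U^c)\le g(|Mh|)$. Since $F(U,U^c)=F(U^c,U)$ and there are at most $N$ such gaps,

$$g(\nabla h)\le2N\,g(|Mh|). \tag{5}$$

Next put

$$\mathcal E(h)=-\langle h,Mh\rangle=\tfrac12\sum F(x,x')(h(x)-h(x'))^2.$$

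Decompose $F$ into weighted directed cycles of length at most $N+1$, as in [13]. On each cycle we may subtract from $\phi$ one of its values on that cycle, after which $|\phi|$ is at most half its total variation around the cycle. The Cauchy–Schwarz inequality then gives

$$|\langle\phi,Mh\rangle|\le(N+1)\sqrt{\mathcal E(\phi)\mathcal E(h)}.$$

Let $M^*$ be the adjoint of $M$, and let $v=\mathbf 1_x/\sqrt{g(x)}$. The derivative of $e^{uM}(x,x)$ is $\langle e^{uM^*/2}v,\,Me^{uM/2}v\rangle$. Now $\mathcal E(e^{uM/2}v)$ is minus the derivative of the squared norm of $e^{uM/2}v$, so its integral over $u$ is at most 1. The same holds for $M^*$. Hence $u\mapsto e^{uM}(x,x)=e^{uM^*}(x,x)$ has total variation at most $N+1$.

Since $gM\le0$, the matrix $M^*$ generates a Markov chain with killing. Conditioning on its first visit to $x$ expresses $e^{uM^*}(y,x)$ as an average of delayed copies of $e^{uM^*}(x,x)$. So this function has total variation at most $N+2$.

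Finally apply (5) to $h_u=e^{uM}\mathbf 1_y$. We have $Mh_u=\partial_uh_u$ and $g(x)h_u(x)=g(y)e^{uM^*}(y,x)$. The integral in the lemma is therefore at most $2N\cdot N(N+2)\,g(y)\le4N^3g(y)$. □

Let $\mathbf 1^{\mathsf T}$ be the all-ones row vector. For $t\ge0$ define

$$w_t=\mathbf 1^{\mathsf T}(I-tQ)^{-2},\qquad\|h\|_t=w_t(|h|).$$

Each $w_t$ is positive with total mass $N$. Thus $\|h\|_t\le N\|h\|_\infty$, and also $\|h\|_\infty\le\|h\|_0$. Put $\alpha=1000N^5$.

**Lemma 5** *There is a function $\kappa\ge0$ with $\int_0^{t'}\kappa(t,t')\,dt\le\alpha$ for every $t'>0$, such that for all $0\le t<t'$ and all $h$:*

*(a) $\|S_{t'-t}h\|_t\le\alpha\|h\|_{t'}$;*

*(b) $\|(I+P)|h|\,\|_t\le\alpha\|h\|_t$;*

*(c) $\|\nabla S_{t'-t}h\|_t\le\kappa(t,t')\|h\|_{t'}$.*

**Proof.** We have $w_t=\mathbf E[\mathbf 1^{\mathsf T}S_{tY}]$, where $Y$ has density $ve^{-v}$ on $v>0$. Comparing densities gives $w_t\le4w_{t'}$ for $t'/2\le t\le t'$. Also

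$$w_t(Q-I/t)=-t^{-1}\mathbf 1^{\mathsf T}(I-tQ)^{-1}\le0,$$

so $w_tS_v\le e^{v/t}w_t$ and $w_tP\le(1+1/t)w_t$. Finally, $S_v(x,y)\le(\mathbf 1^{\mathsf T}S_u)(y)$ whenever $u\le v$, and $\operatorname{Prob}[Y\le1/4]\ge1/40$. Hence

$$S_v(x,y)\le40\,w_{t'}(y)\qquad\text{for }v\ge t'/4. \tag{6}$$

For (a), we have $w_tS_{t'-t}\le4e^{1/2}w_{t'}$ if $t\ge t'/2$. Otherwise (6) gives $w_tS_{t'-t}\le40Nw_{t'}$.

For (b), we have $w_t(I+P)\le3w_t$ if $t\ge1$. If $t\le1$ then $w_t(y)\ge\mathbf E[e^{-tY}]\ge1/4$, so $w_t(I+P)\le8Nw_t$.

Part (c) holds with

$$\kappa(t,t')=\sum_y\frac{w_t(\nabla S_{t'-t}\mathbf 1_y)}{w_{t'}(y)},$$

and it remains to integrate $\kappa$. Lemma 4 with $g=w_{t'}$ and $\lambda=1/t'$ bounds the integral over $[t'/2,t']$ by $16e^{1/2}N^4$.

For $t\le t'/2$ and $u\le t'/4$, write $S_{t'-t}=S_uS_{t'-t-u}$ and use (6) to get

$$\nabla S_{t'-t}\mathbf 1_y\le40\,w_{t'}(y)\sum_x\nabla S_u\mathbf 1_x.$$

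We average this over $u\in[0,t'/4]$ and integrate over $t$. Note that $\int_0^{t'}w_t\,dt=t'g$, where $g=\mathbf 1^{\mathsf T}(I-t'Q)^{-1}$. This $g$ has mass $N$ and satisfies the hypothesis of Lemma 4 with $\lambda=1/t'$. Therefore

$$\int_0^{t'/2}\kappa(t,t')\,dt\le160N\sum_x\int_0^{t'/4}g(\nabla S_u\mathbf 1_x)\,du\le640e^{1/4}N^5.$$

The two bounds add up to less than $\alpha$. □

### 4.2 The expansion

Fix an odd function $f:\Omega\to\{-1,1\}$. Introduce commuting variables $\theta_i$ and $\gamma^c_{ij}$, and define formal power series

$$\mathcal L(\gamma)=\sum_iQ_i+\sum_{i\ne j}\sum_c\gamma_{ij}^cB_i^cC_j^c,\qquad Z_u=e^{u\mathcal L(\gamma)}\exp\Big(\sum_i\theta_if(X(i))\Big).$$

The coefficients of $Z_u$ are functions of $X$, and its constant term is 1. Write

$$\log Z_u=\sum_\mu c_\mu(u,X)\,\mu,$$

where $\mu$ runs over monomials. Let $k(\mu)$ and $r(\mu)$ be the degrees of $\mu$ in the $\theta$ and $\gamma$ variables. Its *support* is the set of agents appearing as subscripts.

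Setting to zero all variables with a subscript outside a set $\Lambda$ gives the corresponding series $Z^\Lambda$ for the agents in $\Lambda$ alone. So $c_\mu$ depends only on the states of the agents in its support, and the coefficients are equivariant under relabelling of the agents.

Put $K=10^5N^2\alpha^5=10^{20}N^{27}$.

**Lemma 6** *For every $u\ge0$ and every set $\Lambda$ of $\ell\ge1$ agents,*

$$\sum_{\operatorname{supp}\mu\subseteq\Lambda}\|c_\mu(u,\cdot)\|_\infty\,K^{-k(\mu)}(K\ell)^{-r(\mu)}\le\ell.$$

**Proof.** The weighted sum on the left defines a Banach algebra norm $\|\cdot\|$ on power series. We must show that $\|\log Z^\Lambda\|\le\ell$.

Call a triple $(i,j,c)$ an *interaction*, with *first agent* $i$. Iterating Duhamel's formula writes $Z^\Lambda$ as a sum over finite sequences of interactions, integrated over their times $0<t_1<\dots<t_r<u$. The integrand is the product of the corresponding $\gamma$ variables and of one factor for each agent. If agent $i$ takes part in interactions at times $\tau_1<\dots<\tau_m$, with operators $O_1,\dots,O_m$, its factor is

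$$S_{\tau_1}O_1S_{\tau_2-\tau_1}\cdots O_mS_{u-\tau_m}e^{\theta_if} \tag{7}$$

evaluated at $X(i)$.

Let $\Phi(\Gamma)$ be the sum of those terms of $Z^\Gamma$ whose interactions connect all of $\Gamma$. The integrals factorize over connected components. So, for $i\in\Lambda'\subseteq\Lambda$,

$$Z^{\Lambda'}=\sum_{\Gamma:\ i\in\Gamma\subseteq\Lambda'}\Phi(\Gamma)\,Z^{\Lambda'\setminus\Gamma}. \tag{8}$$

For a single agent, $\|\Phi(\{i\})-1\|\le e^{1/K}-1\le1/4$.

Now let $|\Gamma|=b\ge2$, so that each term has $r\ge b-1$ interactions. Call two sequences *equivalent* if they differ by swaps of adjacent interactions with no common agent (see [2]). Within a class, each agent sees its interactions in a fixed order. For an interaction $v$, let $t_v^+$ be the time of the next interaction involving its first agent, or $u$ if there is none. Apply (3) and Lemma 5 to (7) from left to right. The product of the agents' factors has norm at most

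$$(2N\alpha)^b\,\alpha^{2r}\prod_v\kappa(t_v,t_v^+).$$

The sequences of one class correspond to disjoint parts of the region where $0<t_v<t_v^+$ for all $v$. Integrate over this whole region, taking the variables in the order of any one sequence of the class. When its turn comes, each variable occurs only in its own factor $\kappa$, whose integral is at most $\alpha$. So one class contributes at most $(2N\alpha)^b\alpha^{3r}(K\ell)^{-r}$.

We count the classes by a forest encoding like that of [14]. The *height* of an interaction is one more than the largest height of an earlier interaction sharing an agent with it, or 1 if there is none. Interactions of equal height have no common agent, and sorting by height gives an equivalent sequence.

Give each agent one slot, and each interaction one slot for each of its two agents. Put an interaction of height 1 in the slot of its first agent. Put any other interaction in a slot belonging to an interaction of height one less, corresponding to an agent that they share. No slot is used twice. The resulting forest determines the heights, and hence the class.

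To describe the forest, list its $b+2r$ slots in breadth-first order and say which are occupied. For each occupied slot, give the other agent, the order of the two agents, and $c$. Hence there are at most $2^{b+2r}(8b)^r$ classes. Using $b\le2r$,

$$\|\Phi(\Gamma)\|\le\sum_{r\ge b-1}\left(\frac{512N^2\alpha^5\,b}{K\ell}\right)^r\le2\left(\frac b{100\ell}\right)^{b-1}.$$

At most $\ell^{b-1}/(b-1)!$ subsets of $\Lambda$ of size $b$ contain $i$, and $b^{b-1}/(b-1)!\le e^{b-1}$. So

$$\sum_{\Gamma\ni i,\ |\Gamma|\ge2}2^{|\Gamma|-1}\|\Phi(\Gamma)\|\le2\sum_{j\ge1}(2e/100)^j\le\tfrac14. \tag{9}$$

We finish with the usual induction for polymer models [8, 17]. We claim that $\|Z^{\Lambda'}/Z^{\Lambda'\setminus\{i\}}-1\|\le1/2$ whenever $i\in\Lambda'\subseteq\Lambda$. If this holds for smaller sets, then $Z^{\Lambda'\setminus\Gamma}/Z^{\Lambda'\setminus\{i\}}$ is a product of $|\Gamma|-1$ inverses of such ratios, and has norm at most $2^{|\Gamma|-1}$. Dividing (8) by $Z^{\Lambda'\setminus\{i\}}$ and using (9) proves the claim. Thus $\log Z^\Lambda$ is a sum of $\ell$ logarithms, each of norm at most $\log2$. □

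So far we have not used obliviousness. It enters through the following cancellation.

**Lemma 7** *Let $0<\zeta\le1/2$, $\operatorname{imb}(X)\le\zeta^2$ and $\ell\le\zeta^2n$. Suppose that $F:\Omega^\ell\to\mathbb R$ is odd in each of $q$ specified arguments. If $i_1,\dots,i_\ell$ are uniformly random distinct agents, then*

$$\big|\mathbf E[F(X(i_1),\dots,X(i_\ell))]\big|\le(4\zeta)^q\|F\|_\infty.$$

**Proof.** Pair off agents in mirror states, leaving at most $\zeta^2n$ unpaired. Call a specified position *free* if its agent has a mate which is not among $i_1,\dots,i_\ell$. Replacing the agent in the first free position by its mate is an involution which changes the sign of $F$. So only outcomes with no free position contribute.

Reveal the unspecified positions first, and then the specified ones in order. If none is free, then at least $q/2$ specified positions receive an unpaired agent or the mate of an agent already revealed. Each does so with conditional probability at most $(\zeta^2n+\ell)/(n-\ell)\le4\zeta^2$. Hence the probability that no position is free is at most $2^q(4\zeta^2)^{q/2}$. □

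Fix a number $\theta>0$, and substitute $\theta_i=z\theta$ and $\gamma_{ij}^c=z/(n-1)$. Write the result as

$$\log Z_u=\sum_{d\ge1}\varphi_d(u,X)\,z^d.$$

**Lemma 8** *Let $0<\zeta\le1/2$, $\theta\le\zeta^3$, $d\le\zeta^3n$ and $\operatorname{imb}(X)\le\zeta^2$. Then, for all $u\ge0$,*

$$|\varphi_d(u,X)|\le n\theta\,(50K\zeta)^d.$$

**Proof.** Let $\mu$ be a monomial with $c_\mu\ne0$, with degrees $k+r=d$, and with support of size $\ell$. A *reading* of agent $i$ is a factor $\theta_i$ or $\gamma^1_{ji}$ of $\mu$, counted with multiplicity. We need four facts.

1. We have $k\ge1$, since $Z_u=1$ when all $\theta_i$ vanish.
2. The $\gamma$ factors connect the support, so $\ell\le r+1\le d$. Otherwise, set all variables not in $\mu$ to zero. Then $Z_u$ factorizes over the components, and its logarithm cannot contain $\mu$.
3. Every agent $i$ in the support is read. To see this, set $\theta_i$ and all $\gamma_{ji}^1$ to zero. Every remaining operator on agent $i$ annihilates constants. So $Z_u$ does not depend on $X(i)$ and contains no variable with subscript $i$.
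4. Suppose that $i$ is read exactly once and occurs in no factor $\gamma^c$ with $c\ne1$. Then $c_\mu$ is odd in $X(i)$. Indeed, the mirror map commutes with $Q$ and $D$, anticommutes with $A$, and negates $f$. So mirroring $X(i)$ has the same effect on $Z_u$ as negating $\theta_i$, all $\gamma_{ji}^1$, and certain variables $\gamma^c$ with $c\neq1$ and subscript $i$.

Let $q$ be the number of agents as in fact 4. Let $r_1$ be the number of factors $\gamma^1$ in $\mu$, and put $r_2=r-r_1$. There are $k+r_1$ readings. By fact 3, $r_2\le k+r-\ell$, and at least $2\ell-k-r_1$ agents are read exactly once. Hence

$$q\ge2\ell-k-r_1-2r_2=2\ell-d-r_2\ge3\ell-2d.$$

We rewrite this as

$$q+3(r+1-\ell)+3(k-1)\ge d. \tag{10}$$

By equivariance,

$$\varphi_d(u,X)=\sum_{\ell\le d}\binom n\ell\sum_\mu\frac{\theta^k}{(n-1)^r}\,\mathbf E\big[c_\mu(u,X(i_1),\dots,X(i_\ell))\big],$$

where $\mu$ has degree $d$ and support $\{1,\dots,\ell\}$, and the expectation is as in Lemma 7. Write $\|c_\mu\|_\infty=\omega_\mu K^d\ell^r$. Lemma 6 says that $\sum_\mu\omega_\mu\le\ell$ for each $\ell$. By Lemma 7, the term for $\mu$ has absolute value at most

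$$\left(\frac{en}\ell\right)^\ell\left(\frac{2\ell}n\right)^r\theta^k(4\zeta)^q\,\omega_\mu K^d\le\frac{n\theta\,\omega_\mu}\ell\,(8eK)^d\,\zeta^q\left(\frac\ell n\right)^{r+1-\ell}\theta^{k-1}.$$

Since $\ell/n\le\zeta^3$ and $\theta\le\zeta^3$, inequality (10) bounds the product of the last three factors by $\zeta^d$. Summing over $\mu$ and $\ell$ gives $n\theta\,d\,(8eK\zeta)^d\le n\theta(50K\zeta)^d$. □

### 4.3 Bounding the absorption time

**Proof of Theorem 2.** Put

$$\rho=\frac1{1000K},\qquad\theta=\rho^9,\qquad R=\lfloor n\theta\rfloor,\qquad m=n\rho^{13}.$$

Since $1/\rho\le N^{104}$, the choice $C=3000$ ensures that $n\ge\rho^{-26}$ and $m\ge n/N^C$. In particular $m\ge\sqrt n$, so both $n$ and $2^s$ are at most $e^m$.

Define the truncated series

$$\Psi(u,X;z)=\sum_{d=1}^R\varphi_d(u,X)z^d.$$

At time zero, $\Psi(0,X;1)=\theta\sum_if(X(i))$. Lemma 8, with $\zeta=\rho$ and with $\zeta=\rho^3$, gives

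$$|\Psi(u,X;z)|\le n\theta/9\qquad\text{if }\operatorname{imb}(X)\le\rho^2,\ |z|\le2, \tag{11}$$

$$|\Psi(u,X;1)|\le n\theta\rho^2/16\qquad\text{if }\operatorname{imb}(X)\le\rho^6. \tag{12}$$

Let $\mathcal L_z$ be $\mathcal L(\gamma)$ with every $\gamma_{ij}^c=z/(n-1)$. By (2), $\mathcal L_1=\mathcal L$. Fix $u$, and a configuration $X$ with $\operatorname{imb}(X)<\rho^2/2$. Consider the entire function

$$H(z)=\sum_{X'}\mathcal L_z(X,X')\exp\big(\Psi(u,X';z)-\Psi(u,X;z)\big).$$

As formal series, $\partial_u\log Z_u=Z_u^{-1}\mathcal L_zZ_u$. The coefficients of the right side up to degree $R$ involve only $\varphi_1,\dots,\varphi_R$. So the Taylor polynomial of $H$ of degree $R$ is exactly $\partial_u\Psi(u,X;z)$.

Each $X'$ contributing to $H$ differs from $X$ in at most two agents, so $\operatorname{imb}(X')\le\operatorname{imb}(X)+4/n\le\rho^2$. For $|z|=2$ we have $\sum_{X'}|\mathcal L_z(X,X')|\le13n$, and hence $|H(z)|\le13ne^{2n\theta/9}$ by (11). Cauchy's estimates for the remaining Taylor coefficients give

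$$|H(1)-\partial_u\Psi(u,X;1)|\le13n\,e^{2n\theta/9}\,2^{-R}\le\eta,\qquad\text{where }\eta=26n\,e^{-0.47n\theta}. \tag{13}$$

Suppose for now that $\operatorname{imb}(X_0)\le\rho^6$. Let $\tau$ be the first time that the imbalance is at least $\rho^2/2$, and fix $T\le e^m+1$. By (13), the process

$$\exp\big(\Psi(T-t,X_t;1)-\eta t\big),\qquad0\le t\le T,$$

stopped at $\tau$, is a positive supermartingale. Since $\eta T\le1$, inequality (12) yields

$$\mathbf E\Big[\exp\Big(\theta\sum_if(X_T(i))\Big)\,;\ \tau>T\Big]\le\exp(1+n\theta\rho^2/16).$$

Apply Markov's inequality and sum over the $2^s$ choices of $f$. This gives

$$\operatorname{Prob}\big[\tau>T,\ \operatorname{imb}(X_T)\ge\rho^2/4\big]\le2^s\exp\left(1-\tfrac3{16}n\rho^{11}\right)\le e^{-10m}. \tag{14}$$

Let $\sigma$ be the first time that the imbalance is at least $\rho^2/4$. One meeting changes the imbalance by at most $4/n$, so $\sigma<\tau$ whenever $\sigma$ is finite. Meetings occur at total rate $n/2$. So with probability $e^{-1/2}>1/2$ there is none in $(\sigma,\sigma+1/n]$, and the event in (14) then occurs at the next multiple $T$ of $1/n$. There are at most $2ne^m$ such multiples up to $e^m+1$. Therefore

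$$\operatorname{Prob}[\sigma\le e^m]\le4ne^m\,e^{-10m}\le e^{-2m}.$$

By Hoeffding's inequality, the assumption $\operatorname{imb}(X_0)\le\rho^6$ fails with probability at most $2^s\exp(-n\rho^{12}/2)\le e^{-2m}$. The number of meetings by time $e^m$ is Poisson with mean $ne^m/2$, and is less than $e^m$ with probability at most $e^{-2m}$.

So with probability at least $1-e^{-m}$, the imbalance stays below $\rho^2/4$ for the first $e^m$ steps. The proportion of cooperators differs from $1/2$ by at most half the imbalance, and the theorem follows. □

## 5 Other topics

We have not optimized the exponents, and the constant in Corollary 1 remains open. Theorem 1 uses $(2+o(1))\log_2n$ bits on the complete graph. A counter with $s$ states can detect a bias of about $1/s$, and a fluctuation of that size among $n$ agents has probability about $\exp(-n/s^2)$. This suggests, though we have not proved it, that the threshold lies near $\frac12\log_2n$ bits. It would also be interesting to extend Theorem 2 to all regular graphs of large degree.

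Independent mistakes in playing or observing can be built into a rule at the cost of doubling $s$, so Theorem 2 covers them. It does not cover HCR with long memory in the ordinary symmetric Prisoner's Dilemma, because that rule uses the numerical payoffs. Finally, as is usual in co-learning, we have assumed that agents follow the prescribed rule. We do not know whether the speed of Theorem 1 can be attained by a rule from which no patient agent gains by deviating.

## References

[1] D. Alistarh, J. Aspnes, D. Eisenstat, R. Gelashvili and R. L. Rivest, *Time-space trade-offs in population protocols*, Proc. SODA, 2017.

[2] P. Cartier and D. Foata, *Problèmes combinatoires de commutation et réarrangements*, Lecture Notes in Mathematics 85, Springer, 1969.

[3] S. Chan-Ashing and Q. Cormier, *Metastable confinement of particle systems near linearly stable McKean–Vlasov equilibria*, arXiv:2610.13655.

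[4] A. Cohen and E. Huffman, *Uniform-in-time convergence rates to a nonlinear Markov chain for mean-field interacting jump processes*, arXiv:2502.20262.

[5] N. D'Archivio and R. Vacus, *On the limits of information spread by memory-less agents*, arXiv:2402.11553.

[6] M. Dyer, L. A. Goldberg, C. Greenhill, G. Istrate and M. Jerrum, *Convergence of the Iterated Prisoner's Dilemma game*, Combinatorics, Probability and Computing 11 (2002), pp. 135–147.

[7] M. Dyer and V. Mohanaraj, *The Iterated Prisoner's Dilemma on a cycle*, arXiv:1102.3822.

[8] C. Gruber and H. Kunz, *General properties of polymer systems*, Communications in Mathematical Physics 22 (1971), pp. 133–161.

[9] M. E. Hellman and T. M. Cover, *Learning with finite memory*, Annals of Mathematical Statistics 41 (1970), pp. 765–782.

[10] G. Istrate, M. V. Marathe and S. S. Ravi, *Adversarial scheduling in evolutionary game dynamics*, arXiv:0812.1194.

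[11] J. E. Kittock, *Emergent conventions and the structure of multi-agent systems*, in L. Nadel and D. Stein, eds., 1993 Lectures in Complex Systems, Addison-Wesley, 1995.

[12] J. R. Marden, H. P. Young and L. Y. Pao, *Achieving Pareto optimality through distributed learning*, SIAM Journal on Control and Optimization 52 (2014), pp. 2753–2770.

[13] P. Mathieu, *Carne–Varopoulos bounds for centered random walks*, Annals of Probability 34 (2006), pp. 987–1011.

[14] R. A. Moser and G. Tardos, *A constructive proof of the general Lovász Local Lemma*, Journal of the ACM 57 (2010), article 11.

[15] E. Mossel and S. Roch, *Slow emergence of cooperation for win-stay lose-shift on trees*, Machine Learning 67 (2007), pp. 7–22.

[16] M. Nowak and K. Sigmund, *A strategy of win-stay, lose-shift that outperforms tit-for-tat in the Prisoner's Dilemma game*, Nature 364 (1993), pp. 56–58.

[17] A. D. Scott and A. D. Sokal, *The repulsive lattice gas, the independent-set polynomial, and the Lovász Local Lemma*, Journal of Statistical Physics 118 (2005), pp. 1151–1261.

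[18] Y. Shoham and M. Tennenholtz, *On the emergence of social conventions: modeling, analysis, and simulations*, Artificial Intelligence 94 (1997), pp. 139–166.

[19] S. Yasodharan and R. Sundaresan, *Large time behaviour and the second eigenvalue problem for finite state mean-field interacting particle systems*, arXiv:1909.03805.

[20] H. P. Young, *Learning by trial and error*, Games and Economic Behavior 65 (2009), pp. 626–643.
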